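# The Łojasiewicz inequality in analytic optimal control problems with a control constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control problems with analytic data, a free terminal state and a constraint $u\in U$, without assuming that the second variation is positive. Let $U$ be closed, convex and subanalytic, and consider all problems with control-affine dynamics and a running cost strongly convex in the control. We prove that three properties are equivalent: the projection onto $U$ is piecewise analytic; the Łojasiewicz gradient inequality holds at every stationary point of every such problem; bounded gradient projection sequences with small steps always converge uniformly at a power rate. Polyhedra and balls have these properties, while the circular cone in $\mathbb R^3$ does not. For every set that lacks them, we construct a problem with a free initial state in which the method converges to a global minimizer no faster than $1/\log k$. We also treat one regular constraint $G(u)\le0$ without convexity. There the inequality follows from local quadratic growth of the Hamiltonian, provided that the measurable control has one-sided limits at the instants where $G$ and $H_u$ approach zero together.

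**Keywords:** Łojasiewicz inequality, control constraint, quadratic growth of the Hamiltonian, gradient projection, subanalytic set, piecewise analytic map

## 1. Introduction

We consider the problem
$$\min\ J(x,u):=F(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt,\tag{1}$$
$$\dot x(t)=f(t,x(t),u(t))\quad\text{for a.a. }t\in[0,1],\qquad x(0)\in X_0,\tag{2}$$
$$u(t)\in U\quad\text{for a.a. }t\in[0,1].\tag{3}$$
Here $F,L,f$ are real analytic, $U\subset\mathbb R^m$ is closed, $x\in W^{1,1}$ and $u\in L^\infty$. The set $X_0\subset\mathbb R^n$ is an affine subspace, so the initial state may be fixed or free.

Osmolovskii (2022) studied the autonomous Mayer problem with free endpoints, $C^2$ data and $U=\{G\le0\}$. He derived quadratic growth of the cost from two hypotheses. One is positive definiteness of the second variation on the critical cone. The other is quadratic growth of the Hamiltonian $H$ on the set $m(\varepsilon)$ of times at which $0<|H_u|<\varepsilon$. His closing remark proposes two directions: estimates in terms of the residual of the optimality system, and general sets $U$. The first was pursued by Osmolovskii and Veliov (2023, 2024), again with a positive definite second variation.

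We take up both directions without positive definiteness. Stationary points may then be degenerate and non-isolated, and the natural estimate is the *Łojasiewicz inequality*
$$|J(w)-J(\hat w)|\le C\,r(w)^{1+\beta},\qquad\beta>0.\tag{4}$$
Here $\hat w$ is stationary, $w=(x,u)$ is a nearby admissible pair, and $r(w)$ is the residual of the first-order conditions.

In finite dimensions, (4) holds for analytic functions (Łojasiewicz, 1963), also under arbitrary closed subanalytic constraints (Bolte, Daniilidis and Lewis, 2007). It underlies the convergence theory of nonconvex descent methods, see Attouch, Bolte and Svaiter (2013). Simon (1983) extended it to function spaces by an analytic reduction to finite dimensions. Such inequalities were used for control problems without control constraints by Baudouin and Salomon (2008) and Scagliotti (2023). Colombo, Spolaor and Velichkov (2020) obtained constrained versions for energies of obstacle type. For gradient projection under control constraints and second-order sufficient conditions, see Tian and Dunn (1994).

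We know of no published result giving (4) for nonlinear systems with a changing active set and a degenerate second variation. The obstacle is again $m(\varepsilon)$: small perturbations can change the active constraints there, and the reduction ceases to be analytic.

Our main result, Theorem 2.1, concerns control-affine systems with a running cost strongly convex in $u$. It identifies the closed convex subanalytic sets $U$ for which (4) always holds: they are exactly those with a piecewise analytic projection. The same condition decides whether bounded gradient projection sequences with small steps always converge at a power rate. Thus the finite-dimensional theory extends to polyhedra and to convex analytic constraints with independent active gradients. It fails for circular and semidefinite cones, and for some sets with a boundary of any prescribed finite smoothness.

Theorem 2.2 shows that convergence without a rate holds for all closed convex subanalytic sets if, in addition, the system is linear and $L$ does not depend on $x$. Theorem 2.3 proves (4) for one regular inequality without convexity, under growth of the Hamiltonian and a condition on one-sided limits of the control.

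The positive results use the bound of Sussmann (1982) on the number of switchings of a piecewise analytic vector field. The negative result comes from logarithms produced by integration. Logarithmic terms are known in subanalytic geometry (Comte, Lion and Rolin, 2000) and in time-optimal control (Caillau et al., 2022), and non-subanalytic value functions were exhibited by Łojasiewicz Jr. and Sussmann (1985). We show that every failure of piecewise analyticity produces such a term, and that this term can trap a descent method in an exponentially flat valley.

Section 2 contains the assumptions, the theorems and examples. All theorems are proved in Section 3.

## 2. Main results

The functions $f$ and $L$ are defined for all $(x,u)$ and for $t$ in an open interval containing $[0,1]$. We identify rows and columns and write
$$q=(x(0),x(1))=(x_0,x_1),\qquad \|w\|_\infty=\|x\|_\infty+\|u\|_\infty,$$
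$$z=(x,p),\qquad H(t,z,u)=p\,f(t,x,u)+L(t,x,u).$$
A pair $w$ is *admissible* if it satisfies (2) and (3). Its adjoint variable is defined by
$$-\dot p=H_x(t,z,u),\qquad p(1)=F_{x_1}(q).\tag{5}$$

For convex $U$, let $N_U(u)$ be the usual normal cone. For $U=\{G\le0\}$, let $N_U(u)=\{\lambda G'(u):\lambda\ge0,\ \lambda G(u)=0\}$. Let $\Pi$ be the orthogonal projection onto the linear space parallel to $X_0$. Set
$$\rho(t,z,u)=\operatorname{dist}\big(-H_u(t,z,u),N_U(u)\big),\qquad g(w)=\Pi\big(p(0)+F_{x_0}(q)\big),$$
$$r(w)=|g(w)|+\|\rho(\cdot,z,u)\|_2 .$$
An admissible pair is *stationary* if $r(w)=0$. This is the first-order necessary condition for a weak local minimum.

**Definition 2.1** The *Łojasiewicz inequality holds* at a stationary pair $\hat w$ if there are $C,\delta>0$ and $\beta\in(0,1]$ such that (4) is true for all admissible $w$ with $\|w-\hat w\|_\infty<\delta$.

**Definition 2.2** A continuous map $P$ is *piecewise analytic* if every point has a neighborhood on which there are analytic maps $P_1,\dots,P_l$ with $P(v)\in\{P_1(v),\dots,P_l(v)\}$ for all $v$.

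We begin with convex sets. Let $P_U$ denote the Euclidean projection onto $U$.

**Assumption 2.1** *The set $U$ is nonempty, closed, convex and subanalytic, $f$ is affine in $u$, and $L_{uu}\ge\sigma I$ for some $\sigma>0$.*

For a given $U$, let $\mathcal P(U)$ be the class of all problems (1)–(3) satisfying this assumption, with arbitrary $n$ and $X_0$. No convexity with respect to the state is required.

A *gradient projection sequence* with step $\alpha>0$ is a sequence of admissible pairs $w_k$, with adjoint variables $p_k$, such that
$$x_{k+1}(0)=x_k(0)-\alpha g(w_k),\qquad u_{k+1}=P_U\big(u_k-\alpha H_u(t,z_k,u_k)\big).\tag{6}$$
We say that *the method converges* for a problem if for every $R>0$ there is $\alpha_0>0$ with the following property: each such sequence with $\alpha\le\alpha_0$ and $\sup_k\|w_k\|_\infty\le R$ converges uniformly to a stationary pair $\hat w$. It converges *at a power rate* if, in addition, $\|w_k-\hat w\|_\infty=O(k^{-\nu})$, where $\nu>0$ may depend on the sequence. Boundedness is automatic if, for instance, $U$ is compact, $X_0$ is a point and $f$ grows at most linearly in $x$.

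**Theorem 2.1** *For a nonempty closed convex subanalytic set $U$, the following are equivalent.*

*(a) The projection $P_U$ is piecewise analytic.*

*(b) The Łojasiewicz inequality holds at every stationary pair of every problem in $\mathcal P(U)$.*

*(c) The method (6) converges at a power rate for every problem in $\mathcal P(U)$.*

*If (a) fails, then some problem in $\mathcal P(U)$ with $X_0=\mathbb R^3$ has a global minimizer $\hat w$ at which the Łojasiewicz inequality fails. For every sufficiently small $\alpha$, this problem has a gradient projection sequence, bounded independently of $\alpha$, which converges uniformly to $\hat w$ and satisfies $\|w_k-\hat w\|_\infty\ge c/\log k$ for some $c>0$ and all $k\ge2$.*

**Example 2.1** Condition (a) holds for a polyhedron, the pieces being the projections onto the affine hulls of its faces. It also holds for finitely many convex analytic inequalities with linearly independent active gradients. In that case the pieces come from the implicit function theorem, applied for each possible active set.

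It fails for the cone $\{u_3\ge(u_1^2+u_2^2)^{1/2}\}$. The last component of $P_U(v_1,v_2,0)$ is $\frac12(v_1^2+v_2^2)^{1/2}$, and no function analytic at zero has the square $v_1^2+v_2^2$. This cone is isometric to that of positive semidefinite $2\times2$ matrices. Restriction to a block shows that (a) fails for larger matrices too.

It also fails for $\{u_2\ge|u_1|^{j+1/2}\}$ with an integer $j\ge2$, since the second component of $P_U(v_1,-1)$ vanishes at $v_1=0$ to the non-integer order $j+1/2$. This set has a $C^j$ boundary and agrees with a half-plane to order $j$ at the origin.

**Theorem 2.2** *Let Assumption 2.1 hold, let $f$ be linear in $(x,u)$, and let $L$ be independent of $x$. Then the method (6) converges, whether or not $P_U$ is piecewise analytic.*

**Corollary 2.1** *Let Assumption 2.1 hold. Under condition (a), or under the hypotheses of Theorem 2.2, the cost takes finitely many values on each bounded set of stationary pairs.*

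We now drop Assumption 2.1 and turn to the constraint of Osmolovskii (2022). Let $\hat w$ be stationary and put $\hat z=(\hat x,\hat p)$.

**Assumption 2.2** *$U=\{G\le0\}$, where $G:\mathbb R^m\to\mathbb R$ is analytic and $G'\ne0$ on $\{G=0\}$.*

**Assumption 2.3** *There are $c,\varepsilon>0$ such that for a.a. $t\in[0,1]$*
$$H(t,\hat z(t),u)-H(t,\hat z(t),\hat u(t))\ge c|u-\hat u(t)|^2\quad\text{if }u\in U,\ |u-\hat u(t)|<\varepsilon.\tag{7}$$

Needle variations show that (7) is necessary for the quadratic growth of the cost obtained in that paper. Call an instant $t_0$ *degenerate* if
$$\operatorname*{ess\,lim\,inf}_{t\to t_0}\big(|G(\hat u(t))|+|H_u(t,\hat z(t),\hat u(t))|\big)=0 .$$

**Assumption 2.4** *The control $\hat u$ has one-sided essential limits at every degenerate instant.*

**Theorem 2.3** *Under Assumptions 2.2–2.4, the Łojasiewicz inequality holds at $\hat w$.*

The following examples show the role of the hypotheses. In each of them $n=1$, $\dot x=0$ and $X_0=\mathbb R$. Each has stationary pairs arbitrarily close to $\hat w$ with a different cost, which rules out (4).

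**Example 2.2** *Growth on $m(\varepsilon)$ cannot be omitted.* Take Osmolovskii's example $J=\int_0^1(tu-u^2)\,dt$, $u\ge0$, $\hat w=0$. The control equal to $t/2$ on $[0,h]$ and to zero elsewhere is stationary, and its cost is $h^3/12$.

**Example 2.3** *Assumption 2.4 cannot be omitted.* Let $S\subset[0,1]$ be measurable, with upper density one and lower density zero at $t=0$. Put
$$G=u(u-1),\qquad L=(t-x)u+\tfrac12u^2-u^3,\qquad F=x_0\operatorname{meas}S+x_0^3/12 .$$
The pair $(0,\chi_S)$ is stationary and satisfies (7), and only $t=0$ is degenerate. For small $x>0$, let $u_x$ be the small root of $u-3u^2=x-t$ on $[0,x]\setminus S$, and let $u_x=\chi_S$ elsewhere. Then $\rho=0$ and
$$\frac{d}{dx}J(x,u_x)=g(x,u_x)=\frac{x^2}4-\int_{[0,x]\setminus S}u_x\,dt .$$
Along two sequences $x\to0$ this equals $(\pm\frac14+o(1))x^2$. Hence $J(x,u_x)$ has critical points arbitrarily close to zero with values different from $J(\hat w)$.

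**Example 2.4** *With two constraints, (7) is not enough.* Let $U=\mathbb R^2_+$, $\hat w=0$ and
$$L=\tfrac12|u|^2+2u_1u_2-x(u_1+u_2),\qquad F=\tfrac12x_0^2-\tfrac13x_0^3.$$
Condition (7) holds. For small $x>0$, take $u=(x/3,x/3)$ on $[0,3x]$ and $u=(x,0)$ elsewhere. This pair is stationary, and its cost is $x^3/6$.

## 3. Proofs of the main results

Steps 1°–5° establish the inequality, Steps 6°–7° treat the method, and Steps 8°–12° prove the converse. The letter $C$ denotes constants that may change from line to line.

We use the standard properties of subanalytic sets and of the o-minimal structure $\mathbb R_{\rm an,exp}$, see van den Dries and Miller (1996). All subanalytic maps are restricted to suitable compact sets.

### Step 1°

Let $w,w'$ be admissible, and let $p$ solve the differential equation in (5) along $w$, with any terminal value. Put $\Delta w=w'-w$ and $D=\|\Delta x\|_\infty+\|\Delta u\|_2$. Integration by parts, as in Osmolovskii (2022), and Taylor's formula give
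$$J(w')-J(w)=(p(0)+F_{x_0})\Delta x(0)+(F_{x_1}-p(1))\Delta x(1)+\int_0^1H_u\Delta u\,dt+O(D^2).\tag{8}$$
The derivatives are taken at $(w,p)$, and the remainder is uniform on bounded sets. In particular, $g$ is the gradient of the cost with respect to $x(0)\in X_0$.

For both types of $U$ and for $u,u'$ in a bounded part of $U$,
$$\langle v,u'-u\rangle\le C|v|\,|u'-u|^2\qquad\text{for all }v\in N_U(u).$$
Taking for $v$ the point of $N_U(u)$ nearest to $-H_u$, we get $H_u\Delta u\ge-\rho|\Delta u|-C|\Delta u|^2$. Define
$$\bar r(w,p)=|\Pi(p(0)+F_{x_0})|+|p(1)-F_{x_1}|+\|\rho\|_2 .$$
Then (8) yields $J(w')-J(w)\ge-\bar r(w,p)D-CD^2$. If $p'$ solves the adjoint equation along $w'$, we may exchange the two pairs and obtain
$$|J(w')-J(w)|\le\big(\bar r(w,p)+\bar r(w',p')\big)D+CD^2.\tag{9}$$

### Step 2°

We need two known theorems.

**(S)** (Sussmann, 1982). *Let the domain of a continuous vector field have a locally finite partition into subanalytic sets. Suppose that on each of them the field agrees with a field analytic near the closure of that set. Then the trajectories that lie in a given compact set and have duration at most $T$ consist of a uniformly bounded number of analytic arcs.*

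**(K)** (Kurdyka, 1998). *Let $\Phi$ be continuous near $\hat\zeta$ and definable in an o-minimal structure. There is a positive, continuous, nonincreasing and integrable function $\psi$ on some interval $(0,\tau_0)$ such that, near $\hat\zeta$,*
$$\psi\big(|\Phi(\zeta)-\Phi(\hat\zeta)|\big)\,|\Phi'(\zeta)|\ge1$$
*on a dense set of differentiability points in $\{\Phi\ne\Phi(\hat\zeta)\}$. For subanalytic $\Phi$ one can take $\psi(\tau)=C\tau^{-1/(1+\beta)}$ with $\beta\in(0,1]$.*

Statement (K) is Kurdyka's theorem applied to $|\Phi-\Phi(\hat\zeta)|$ on the open set where this function is positive and of class $C^1$.

**Lemma 3.1** *If a piecewise analytic vector field $X$ has a trajectory on $[0,T]$, then its time-$T$ map is subanalytic near the initial point of this trajectory.*

**Proof** The field is locally Lipschitz, as is every continuous selection of finitely many smooth maps (Scholtes, 2012). Take a ball in which it is a selection of analytic fields $X_1,\dots,X_l$. Partition the ball according to which equalities $X_i=X_j$ hold, and then into connected components. This partition is locally finite and semianalytic. By continuity, $X$ agrees with a single $X_i$ on each piece. Thus (S) applies. By the identity theorem, each analytic arc in the ball is an integral curve of one $X_i$.

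For small times, the graph of the flow is therefore described by the following condition. The two points are joined, in the given total time, by a bounded number of integral arcs of the $X_i$, and $X=X_i$ at every point of the corresponding arc. The flows of the $X_i$ are analytic, and all quantifiers range over bounded sets. Hence this graph is subanalytic. The time-$T$ map is a finite composition of such local maps. □

### Step 3°

Let $\hat w$ be stationary. Suppose that a point $\kappa(t,z)\in U$ is given for a.a. $t$ and $|z-\hat z(t)|\le\delta$. Let $\kappa$ be measurable in $t$ and uniformly Lipschitz in $z$, and assume that
$$\kappa(t,\hat z(t))=\hat u(t),\qquad\rho(t,z,\kappa(t,z))=0,\qquad|u-\kappa(t,z)|\le C\rho(t,z,u)\tag{10}$$
for all $u\in U$ with $|u-\hat u(t)|\le\delta$.

For $\zeta\in X_0\times\mathbb R^n$ near $\hat\zeta=\hat z(0)$, let $z_\zeta$ solve
$$\dot x=f(t,x,\kappa(t,z)),\qquad-\dot p=H_x(t,z,\kappa(t,z)),\qquad z(0)=\zeta.\tag{11}$$
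Put $u_\zeta=\kappa(\cdot,z_\zeta)$, $\Phi(\zeta)=J(w_\zeta)$ and $\bar r(\zeta)=\bar r(w_\zeta,p_\zeta)$. These depend on $\zeta$ in a Lipschitz way.

**Lemma 3.2** *If $\Phi$ is subanalytic, then the Łojasiewicz inequality holds at $\hat w$. If $\Phi$ is definable in $\mathbb R_{\rm an,exp}$, then there is a nondecreasing function $\mu\ge0$ such that, for admissible $w$ uniformly close to $\hat w$,*
$$|J(w)-J(\hat w)|\le\mu(r(w)),\qquad\int_0^1\mu(r)\,r^{-2}dr<\infty.\tag{12}$$

**Proof** Apply (9) to two solutions of (11). This gives $|\Phi'(\zeta)|\le C\bar r(\zeta)$ at each point of differentiability. By (K) and continuity,
$$C\bar r(\zeta)\,\psi\big(|\Phi(\zeta)-\Phi(\hat\zeta)|\big)\ge1$$
for all $\zeta$ near $\hat\zeta$ with $\Phi(\zeta)\ne\Phi(\hat\zeta)$. Put $\mu_0(r)=\operatorname{meas}\{\tau\in(0,\tau_0):r\psi(\tau)\ge1\}$. Then
$$|\Phi(\zeta)-\Phi(\hat\zeta)|\le\mu_0(C\bar r(\zeta)),\qquad\int_0^\infty\mu_0(r)r^{-2}dr=\int_0^{\tau_0}\psi\,d\tau<\infty .$$
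In the subanalytic case, $\mu_0(r)\le Cr^{1+\beta}$.

Let $w$ be admissible and close to $\hat w$, with $p$ given by (5). Then $z$ is uniformly close to $\hat z$. Take $\zeta=z(0)$. By (10), $\|u-\kappa(\cdot,z)\|_2\le Cr(w)$. Gronwall's inequality gives
$$\|z-z_\zeta\|_\infty+\|u-u_\zeta\|_2\le Cr(w),$$
and hence $\bar r(\zeta)\le Cr(w)$. Now (9) shows that $|J(w)-\Phi(\zeta)|\le Cr(w)^2$. Therefore
$$|J(w)-J(\hat w)|\le\mu_0(Cr(w))+Cr(w)^2 .$$
Since $r$ is bounded near $\hat w$, both assertions follow. □

### Step 4°

Let Assumption 2.1 hold, and let $\kappa(t,z)$ be the unique minimizer of $H(t,z,\cdot)$ on $U$. Strong convexity gives $|u-\kappa(t,z)|\le\sigma^{-1}\rho(t,z,u)$ for all $u\in U$. It follows that $\kappa$ is locally Lipschitz and that (10) holds at every stationary pair.

Suppose that (a) holds. We show that $\kappa$ is piecewise analytic. Fix $(t_0,z_0)$ and put $u_0=\kappa(t_0,z_0)$. Choose $\alpha>0$ with $\|I-\alpha H_{uu}\|<1$ at $(t_0,z_0,u_0)$, and put $v_0=u_0-\alpha H_u(t_0,z_0,u_0)$.

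Near $v_0$, the projection is a selection of analytic maps $P_i$. The interiors of the sets $\{P_U=P_i\}$ have a dense union. We may therefore keep only those $i$ for which $v_0$ lies in the closure of this interior. For these indices, $P_i(v_0)=u_0$ and $\|P_i'(v_0)\|\le1$. By the implicit function theorem, the equation
$$u=P_i\big(u-\alpha H_u(t,z,u)\big)$$
has a locally unique solution $\kappa_i(t,z)$, which is analytic. The continuous map $\kappa$ solves the same equation with $P_U$ in place of $P_i$. Hence it is a selection of the $\kappa_i$.

Add the time and the integral of $L$ to the variables in (11). The resulting field is piecewise analytic, so $\Phi$ is subanalytic by Lemma 3.1. Lemma 3.2 now shows that **(a) implies (b)**.

Under the hypotheses of Theorem 2.2, $p_\zeta(t)$ is analytic in $(t,\zeta)$. The map $\kappa$ does not depend on $x$. It is subanalytic, because its graph is given by $u=P_U(u-H_u)$. Thus $x_\zeta(1)$ and $\int L\,dt$ are expressed by integrals of bounded subanalytic functions depending on the parameter $\zeta$. Such integrals are definable in $\mathbb R_{\rm an,exp}$ (Comte, Lion and Rolin, 2000; Cluckers and Miller, 2011). Hence (12) holds at every stationary pair.

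### Step 5°

Let Assumptions 2.2–2.4 hold. Fix $t_0\in[0,1]$, and let $V$ be the compact set of essential limit values of $\hat u$ at $t_0$. Passing to the limit in (7), we obtain for each $v\in V$
$$H(t_0,\hat z(t_0),u)-H(t_0,\hat z(t_0),v)\ge c|u-v|^2\quad\text{if }u\in U,\ |u-v|<\varepsilon.$$
Distinct points of $V$ are therefore at least $\varepsilon$ apart, so $V$ is finite.

Each $v\in V$ has a unique multiplier $\lambda\ge0$. The second-order necessary condition for $H-c|u-v|^2$ shows that $H_{uu}+\lambda G''\ge2cI$ on the pointwise critical cone. There are three cases.

(i) $G(v)<0$. Then $H_{uu}$ is positive definite.

(ii) $G(v)=0$ and $\lambda>0$. Then $H_{uu}+\lambda G''$ is positive definite on $\ker G'(v)$.

(iii) $G(v)=0$ and $\lambda=0$. Then the form $H_{uu}$ is positive definite on a closed half-space, and hence on $\mathbb R^m$. This is where a single constraint matters.

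In every case, linear independence and the strong second-order sufficient condition hold. By Robinson (1980), the inclusion $\omega\in H_u(t,z,u)+N_U(u)$ then has a unique solution $u$ near $v$ for $(t,z,\omega)$ near $(t_0,\hat z(t_0),0)$, and this solution is Lipschitz. Denote it by $\kappa_v(t,z)$ when $\omega=0$.

For $u\in U$ near $v$ we obtain $|u-\kappa_v|\le C\rho$. For small $\rho$ this is the Lipschitz estimate, and otherwise it follows from boundedness. In cases (i) and (ii), $\kappa_v$ is analytic. In case (iii), it is a selection of the analytic solutions of the two systems $H_u=0$ and $H_u+\lambda G'=0$, $G=0$.

For a.a. $t$ near $t_0$, stationarity gives $\hat u(t)=\kappa_{v(t)}(t,\hat z(t))$, where $v(t)$ is the point of $V$ nearest to $\hat u(t)$. If case (iii) occurs, then $t_0$ is degenerate. By Assumption 2.4, $v(t)$ is then a.e. constant on each side of $t_0$.

By compactness, we obtain a map $\kappa=\kappa_{v(t)}$ satisfying (10), and a partition of $[0,1]$ into finitely many intervals of two kinds. On an interval of the first kind, $v(t)$ is constant, and Lemma 3.1 applies. On an interval of the second kind, $v(t)$ is only measurable, but all $\kappa_v$ are analytic. There the right-hand side of (11) and the running cost extend holomorphically in $z$, with bounds uniform in $t$. Picard iteration shows that the transition map and the accumulated cost are analytic.

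Thus $\Phi$ is subanalytic, and Lemma 3.2 proves **Theorem 2.3**. □

### Step 6°

From now on Assumption 2.1 is in force. For a sequence (6), put $J_k=J(w_k)$ and
$$d_k^2=|x_{k+1}(0)-x_k(0)|^2+\|u_{k+1}-u_k\|_2^2,\qquad\epsilon_k=\|u_k-\kappa(\cdot,z_k)\|_\infty.$$
Given $R$, there is $\alpha_0\in(0,1]$ with the following property. If $\alpha\le\alpha_0$ and $\|w_k\|_\infty,\|w_{k+1}\|_\infty\le R$, then
$$\|z_{k+1}-z_k\|_\infty\le Cd_k,\qquad d_k^2\le2\alpha(J_k-J_{k+1}),\qquad r(w_{k+1})\le Cd_k,\tag{13}$$
$$\epsilon_{k+1}\le(1-\alpha\sigma)\epsilon_k+Cd_k.\tag{14}$$
Here $C$ may depend on $R$ and $\alpha$.

The first estimate follows from Gronwall's inequality, with a constant independent of $\alpha$. By (6), the first-order terms in (8) are at most $-d_k^2/\alpha$, which gives the second. The third follows from the first, from $\alpha|g(w_k)|\le d_k$, and from
$$\alpha^{-1}(u_k-u_{k+1})-H_u(t,z_k,u_k)\in N_U(u_{k+1}).$$
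For small $\alpha$, the map $u\mapsto P_U(u-\alpha H_u(t,z_k,u))$ has Lipschitz constant at most $1-\alpha\sigma$ on a fixed ball containing $u_k$ and $\kappa(t,z_k)$. It fixes $\kappa(t,z_k)$, and (14) follows.

For a sequence bounded by $R$, we conclude that $d_k\to0$ and $\epsilon_k\to0$. The $z_k$ are bounded in $W^{1,\infty}$. Hence every subsequence has a further subsequence along which $z_k\to\hat z$ and $u_k\to\kappa(\cdot,\hat z)$ uniformly. Since $g(w_k)\to0$, the limit pair is stationary.

### Step 7°

Let $\hat w$ be such a limit, and suppose that (12) holds at $\hat w$. Put $E_k=J_k-J(\hat w)$, so that $E_k\downarrow0$. We use a form of the classical finite length argument.

Suppose that $w_{k_0},\dots,w_{k_1}$ lie in the neighborhood where (12) holds. Then $E_{k+1}\le\mu(Cd_k)$ for $k_0\le k<k_1$. Consider the indices $k\in[k_0,k_1]$ with $2^{-j-1}<d_k\le2^{-j}$, and let $k'$ be the first of them. By (13), the sum of $d_k$ over the remaining ones, if there are any, is at most
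$$2^{j+1}\sum_{k>k'}d_k^2\le C2^jE_{k'+1}\le C2^j\mu(C2^{-j}).$$
Since $d_k\le C\sqrt{E_{k_0}}$, summation over $j$ gives
$$\sum_{k=k_0}^{k_1}d_k\le\Lambda(E_{k_0}),\qquad\Lambda(E):=\sum_{j:\ 2^{-j}\le C\sqrt E}\big(2^{-j}+C2^j\mu(C2^{-j})\big).\tag{15}$$
By (12), $\Lambda(E)\to0$ as $E\to0$.

We have $\|w_k-\hat w\|_\infty\le C\|z_k-\hat z\|_\infty+\epsilon_k$. Choose $k_0$ so that $\|z_{k_0}-\hat z\|_\infty$, $\Lambda(E_{k_0})$ and $\sup_{k\ge k_0}\epsilon_k$ are small. By (13), (15) and induction, all later iterates stay in the neighborhood. Hence $w_k\to\hat w$ uniformly, and $\|z_k-\hat z\|_\infty\le C\Lambda(E_k)$. Together with Step 4°, this proves **Theorem 2.2**.

If $\mu(r)=Cr^{1+\beta}$, then $\Lambda(E)\le CE^{\beta/2}$ and $E_{k+1}^2\le C(E_k-E_{k+1})$. Distinguishing the cases $E_{k+1}\ge E_k/2$ and $E_{k+1}<E_k/2$, we see that $1/E_{k+1}-1/E_k$ has a positive lower bound as long as $E_{k+1}>0$. Thus $E_k=O(1/k)$. By (13) and (14), $\epsilon_k=O(k^{-1/2})$. Therefore $\|w_k-\hat w\|_\infty=O(k^{-\beta/2})$, and **(b) implies (c)**.

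The stationary pairs with $\|w\|_\infty\le R$ form a compact set, since $u=\kappa(\cdot,z)$ for each of them. By (12), the cost is locally constant on this set. This proves **Corollary 2.1**.

### Step 8°

Suppose now that $P_U$ is not piecewise analytic near a point $\bar v$. The function $h=\frac12\operatorname{dist}(\cdot,U)^2$ is subanalytic, and $h'(v)=v-P_U(v)$.

In a ball about $\bar v$, the function $h$ is analytic outside a closed nowhere dense subanalytic set. By the local conic structure, we may choose the ball so that the complement of this set has finitely many components, each meeting every smaller concentric ball in a nonempty connected set.

If on each component $h$ agreed near $\bar v$ with a function analytic at $\bar v$, then $P_U$ would be piecewise analytic near $\bar v$. Fix a component $\Omega$ for which there is no such extension.

By curve selection, there is an analytic arc $\gamma$ with $\gamma(0)=\bar v$ and $\gamma(\tau)\in\Omega$ for small $\tau>0$. Its distance from $\partial\Omega$ is positive and subanalytic, so it exceeds $\tau^M$ for some integer $M\ge1$ and small $\tau$. Thus $h(\gamma(\tau)+\tau^M\omega)$ is bounded, subanalytic and analytic for small $\tau>0$ and $|\omega|<1$.

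We use Puiseux's theorem with parameters (Pawłucki, 1984): *for a function $\phi(\tau,\omega)$ with these properties, there is an integer $d\ge1$ such that $\phi(\tau^d,\omega)$ extends analytically near $(0,\omega_0)$ for all $\omega_0$ outside a nowhere dense set.*

Replace $\gamma(\tau)$ by $\gamma(\tau^{2d})+\tau^{2dM}\omega_0$, and $M$ by $2dM$. For some $a>0$ we then have
$$\gamma(\tau)+\tau^M\omega\in\Omega,\qquad h(\gamma(\tau)+\tau^M\omega)=\Gamma(\tau,\omega)\qquad(0<\tau\le a,\ |\omega_i|\le a).\tag{16}$$
Here $\gamma$ and $\Gamma$ are holomorphic near the closed polydisc of radius $a$, the number $M$ is even, and $\Gamma$ is even in $\tau$. Moreover,
$$P_U(\gamma(\tau)+\tau^M\omega)=\gamma(\tau)+\tau^M\omega-\tau^{-M}\Gamma_\omega(\tau,\omega).$$
This expression is bounded for real arguments, so it contains no negative powers of $\tau$ and is holomorphic too.

Write the Taylor series of $h$ at $\gamma(\tau)$ as
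$$h(\gamma(\tau)+v)=\sum_Ih_I(\tau)v^I .$$
By (16), each $h_I$ is meromorphic in $|\tau|\le a$, with a possible pole only at zero. Cauchy's inequalities give $|h_I(\tau)|\le Ca^{-(M+1)|I|}$ on $|\tau|=a$.

*At least one $h_I$ has a pole.* Otherwise, the maximum principle would give the same bounds for $|\tau|\le a$. The Taylor series at $\gamma(\tau)$ would then converge in a polydisc of radius independent of $\tau$. For small $\tau>0$, this polydisc would contain a ball about $\bar v$ containing $\gamma(\tau)$. The sum would agree with $h$ on the connected intersection of this ball with $\Omega$, contrary to the choice of $\Omega$.

Consequently, for some unit vector $e$, a coefficient of the expansion of $h(\gamma(\tau)+\eta e)$ in powers of $\eta$ has a pole. It is not the constant term. Differentiating in $\eta$, we see that a coefficient of $\langle e,P_U(\gamma(\tau)+\eta e)\rangle$ also has a pole. Choose an integer $l\ge0$ such that this coefficient, multiplied by $\tau^l$, has a nonzero residue.

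### Step 9°

Let $\Theta(\tau,\lambda)=\sum c_{ij}\tau^i\lambda^j$ with $\sum|c_{ij}|a^{i+j}<\infty$. For $0<s<a$, termwise integration gives
$$\begin{aligned}\int_s^a\Theta(\tau,s^{M+1}\tau^{-M})\,d\tau={}&\sum_{i\ne Mj-1}c_{ij}\frac{a^{i-Mj+1}s^{(M+1)j}-s^{i+j+1}}{i-Mj+1}\\&+\log\frac as\,\sum_{j\ge1}c_{Mj-1,j}\,s^{(M+1)j}.\end{aligned}\tag{17}$$
Both sums are analytic for $|s|<a$.

For $\Theta=\Gamma(\tau,\lambda e)$ the second sum vanishes, since $Mj-1$ is odd. For $\Theta=\tau^l\langle e,P_U(\gamma(\tau)+\tau^M\lambda e)\rangle$ it does not vanish identically, since its coefficients are the residues considered in Step 8°.

Substitute $\tau=s+(a-s)t$ and put
$$\pi(t,s)=\gamma(\tau)+s^{M+1}e,\qquad b(t,s)=\tau^le,\qquad\bar u_s(t)=P_U(\pi(t,s)).$$
The functions $\pi$ and $b$ are analytic. By (17),
$$\int_0^1h(\pi)\,dt=A_0(s),\qquad\int_0^1\langle b,\bar u_s\rangle\,dt=A_1(s)+B(s)\log s.\tag{18}$$
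Here $A_0,A_1,B$ are analytic for $|s|<a$, and $B$ has a zero of finite order $N\ge1$ at $s=0$. By continuity, (18) extends to $s=0$.

### Step 10°

Take the state $x=(\theta,y,\xi)$, the space $X_0=\mathbb R^3$, and the system
$$\dot\theta=0,\qquad\dot y=0,\qquad\dot\xi=\langle b(t,s),u\rangle,\qquad\text{where }s=s(\theta):=\frac{a\theta^2}{2+2\theta^2}.$$
Put $K=2N+4$ and define the cost by
$$J=Q+\Xi^2+s^K,\qquad Q=\frac12\int_0^1|u-\pi(t,s)|^2dt-A_0(s),$$
$$\Xi=yY+B(s),\qquad Y=\xi(1)-\xi(0)-A_1(s).$$
This problem belongs to $\mathcal P(U)$. By (18) and strong convexity of $\frac12|u-\pi|^2$,
$$\tfrac12\|u-\bar u_s\|_2^2\le Q\le\tfrac12\big\|\operatorname{dist}(\pi-u,N_U(u))\big\|_2^2.\tag{19}$$
Hence $J\ge0$. The pair $\hat w$ with $x(0)=0$ and $u=\bar u_0$ has zero cost, so it is a global minimizer.

For a small $\bar s>0$, define the *valley* $\mathcal V$ as the set of admissible pairs with
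$$\xi(0)=0,\qquad0<s\le\bar s,\qquad J\le3s^K.$$
On $\mathcal V$ we have $\|u-\bar u_s\|_2+|\Xi|\le Cs^{N+2}$. By (18),
$$Y=B(s)\big(\log s+O(s^2)\big),\qquad yY=-B(s)\big(1+O(s^2)\big).$$
We can therefore fix $\bar s$ so that
$$|Y|\ge s^N,\qquad\tfrac12\le y\,|\log s|\le2\qquad\text{on }\mathcal V.\tag{20}$$

The $y$-component of $g$ is $2\Xi Y$, so $|\Xi|\le s^{-N}r(w)$ on $\mathcal V$. Also $H_u=u-\pi+2y\Xi b$. The upper bound in (19) now gives
$$Q+\Xi^2\le Cs^{-2N}r(w)^2\qquad\text{on }\mathcal V.\tag{21}$$

*The valley contains no stationary pair.* By (21), such a pair would be a zero of the nonnegative functional $Q+\Xi^2$. The derivative of this functional with respect to $\theta$, at fixed $u$, would vanish. The $\theta$-component of $g$ would then be $Ks^{K-1}s'(\theta)\ne0$, a contradiction.

### Step 11°

Start the method from a pair $w_0$ with
$$s=s_0\in(0,\bar s],\qquad y=1/|\log s_0|,\qquad\xi(0)=0,\qquad u=\bar u_{s_0}.$$
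Then $Q=\Xi=0$ and $J_0=s_0^K$, so $w_0\in\mathcal V$.

We first check boundedness. Put $u_*=P_U(0)$, and let $C_1$ bound $|\pi-2y\Xi b|$ on $\mathcal V$. Then $|u_0-u_*|\le C_1$. For $\alpha\le1$ we have $P_U((1-\alpha)u_*)=u_*$. Hence $w_k\in\mathcal V$ implies
$$|u_{k+1}-u_*|\le(1-\alpha)|u_k-u_*|+\alpha C_1.$$
It follows that there is $R$, independent of $\alpha\le1$ and $s_0$, such that $w_0,\dots,w_{k+1}$ are bounded by $R$ whenever $w_0,\dots,w_k\in\mathcal V$. Fix any $\alpha\le\alpha_0(R)$. The constants below do not depend on $s_0$.

For $j\ge1$, let $i(j)$ be the last index $i<j$ with $J_i\le2s_i^K$. We claim that, for sufficiently small $s_0$,
$$w_j\in\mathcal V,\qquad s_j^K\ge\tfrac23s_{i(j)}^K\qquad\text{for all }j\ge1.\tag{22}$$

Assume (22) for $1\le j\le k$, where $k\ge0$, and put $i=i(k+1)$. For $i<j\le k$ we have $J_j>2s_j^K$ and $s_j\ge s_i/2$. By (21) and (13),
$$J_j\le2(Q_j+\Xi_j^2)\le Cs_i^{-2N}d_{j-1}^2 .$$
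Using (13) once more, we obtain
$$d_j^2\le C\sqrt{J_j}\big(\sqrt{J_j}-\sqrt{J_{j+1}}\big)\le Cs_i^{-N}d_{j-1}\big(\sqrt{J_j}-\sqrt{J_{j+1}}\big),$$
and therefore
$$d_j\le\tfrac12d_{j-1}+Cs_i^{-N}\big(\sqrt{J_j}-\sqrt{J_{j+1}}\big).$$
Sum these inequalities and use $d_i\le C\sqrt{J_i}$ and $J_i\le2s_i^{2N+4}$. This gives
$$\sum_{j=i}^kd_j\le2d_i+Cs_i^{-N}\sqrt{J_i}\le Cs_i^2 .$$
Since $s(\theta)$ is Lipschitz, $|s_{k+1}-s_i|\le Cs_i^2$. Moreover, $s_j^K\le J_j\le J_0$ shows that $s_j\le s_0$ for all $j\le k+1$. For small $s_0$ we get $s_{k+1}^K\ge\frac23s_i^K$, and so
$$J_{k+1}\le J_i\le2s_i^K\le3s_{k+1}^K.$$
The value $\xi(0)$ does not change, because the corresponding component of $g$ is zero. Thus $w_{k+1}\in\mathcal V$, and (22) is proved.

### Step 12°

By Step 6°, every subsequence has a further subsequence converging uniformly to a stationary pair. Such a limit satisfies $J\le3s^K$ but cannot lie in $\mathcal V$. Hence it has $s=0$ and $J=0$. By (19) and (20), it equals $\hat w$. Thus the whole sequence converges uniformly to $\hat w$.

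For small $s_0$, estimates (13) and (22) give
$$|s_{k+1}-s_k|\le Cd_k\le Cs_k^{N+2}\le\tfrac12s_k^2 .$$
Therefore $1/s_{k+1}\le1/s_k+1$. By (20),
$$\|w_k-\hat w\|_\infty\ge y_k\ge\frac1{2\log(k+1/s_0)} .$$
Since $R$ is fixed and $\alpha$ is arbitrarily small, (c) fails. Thus **(c) implies (a)**. The Łojasiewicz inequality fails at $\hat w$, because otherwise Step 7° would give a power rate for this sequence. This completes the proof of **Theorem 2.1**. □

**Remark 3.1** Two questions remain open. The first is whether the method converges, without a rate, for every problem in $\mathcal P(U)$ when $P_U$ is not piecewise analytic. Theorem 2.2 covers only linear systems with $L$ independent of $x$. By Steps 3° and 7°, it would suffice to show that $\Phi$ is always definable in some o-minimal structure. The second is whether condition (a) is still necessary when only fixed initial states are allowed, since our construction uses the free parameters $\theta$ and $y$.
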